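# Recalibrating Rarely Against an Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch recalibrator is fitted once and can fail when the data shift. The online recalibrators introduced by Kuleshov and Ermon withstand an adversary, but they may be refitted after every label. We determine how many of these refits are needed. Fix a small calibration error, and require the total squared loss over $T$ rounds to exceed that of a baseline forecaster by at most 1. The optimal number of refits is $\Theta(\log\log T)$ if the data are fixed in advance, $\Theta(T^{1/3})$ if the adversary sees past forecasts, and $\Theta(\sqrt T)$ if it also sees the deployed recalibration map. For the last two adversaries we find the joint dependence on horizon, calibration error and regret, up to universal constants. Against the adversary that sees only past forecasts, the tradeoff has a jump: multiplying the number of refits by a constant can reduce the optimal regret from order $T^{1/3}$ to at most 1.

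## 1 Introduction

Recalibration turns the scores of a trained model into probabilities that match observed frequencies. It does so through a *recalibration map* placed between the model and its users. Replacing this map can be much more expensive than logging a label, because each new version has to be validated and distributed. This work asks how rarely the map can be replaced when the data may be adversarial.

**Background.** Batch methods such as Platt scaling (Platt 1999) fit one map and rely on i.i.d. data. Kuleshov and Ermon (2017) removed that assumption: their online algorithm is calibrated on every sequence and almost as accurate as the original model. Later work improved its convergence rate (Okoroafor, Kleinberg, and Sun 2024) and found the optimal number of rounds for calibration error $\epsilon$ and average regret $\epsilon^2$ (Hu, Tian, and Yang 2026). All of these algorithms may change the map at every round.

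**Between batch and online.** Each of the two goals is cheap on its own. Accuracy needs no refits, since we can copy the model. Calibration needs a number of refits that depends only on $\epsilon$. We show that meeting both goals has a cost that grows as the average regret shrinks, at a rate set by what the adversary can observe.

**Example.** Consider a hospital that reports readmission risks. It records outcomes continuously and may revise its score-to-risk table whenever it wishes, but every revision needs approval. Our lower bounds apply to any revision policy, including those triggered by drift detectors with unlimited memory and computation.

**Contributions.** Let $\epsilon$ be the calibration error and $R$ the total regret allowed over $T$ rounds. We:

- Prove lower bounds on the number of refits against three kinds of adversary (Table 1).
- Give algorithms that match them. The match is up to universal constants for adaptive and white-box adversaries, and for each fixed $\epsilon$ for oblivious ones.
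- Show that, against an adaptive adversary, the optimal regret collapses at $S_*=\epsilon^{-4/3}T^{1/3}$ refits. With a small constant times $S_*$ refits it is $\Omega(S_*)$, and with a large constant times $S_*$ it is at most 1.

| Adversary | Observes | Optimal number of refits | At $R=1$, fixed $\epsilon$ |
|---|---|---|---|
| Oblivious | nothing | $\Theta(\log\log(T/R))$ for fixed $\epsilon$ | $\Theta(\log\log T)$ |
| Adaptive | past forecasts | $\Theta(\min\{\epsilon^{-2}\sqrt{T/R},\ \epsilon^{-4/3}T^{1/3}\})$ | $\Theta(T^{1/3})$ |
| White-box | also the current map | $\Theta(\epsilon^{-2}\sqrt{T/R})$ | $\Theta(\sqrt T)$ |

*Table 1: Refits needed under the squared loss, for $T\gtrsim\epsilon^{-5}$ and $1\le R\le\epsilon^2T$.*

## 2 Background

### 2.1 Calibration and Regret

At round $t$, a baseline forecaster predicts $q_t\in[0,1]$, the recalibrated forecast is $p_t\in[0,1]$, and the outcome is $y_t\in\{0,1\}$. The cumulative calibration error and the regret are

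$$
\mathcal E_T=\sum_{v}\Big|\sum_{t:\,p_t=v}(y_t-v)\Big|,\qquad
\mathrm{Reg}_T=\sum_{t=1}^T\big[(y_t-p_t)^2-(y_t-q_t)^2\big].
$$

Thus $\mathcal E_T/T$ is the usual $\ell_1$ calibration error. The quantity $\mathcal E_T$ is subadditive over any partition of the rounds, and changing one forecast changes it by at most 2.

### 2.2 Rounding and Smoothing

*Rounding $x$ at resolution $n$* means drawing one of its two neighbors in $\Gamma_n=\{0,1/n,\dots,1\}$ so that the mean is $x$. This increases the expected squared loss by at most $1/(4n^2)$.

The Huber function $\phi_h(u)$ equals $u^2/(2h)$ for $|u|\le h$ and $|u|-h/2$ otherwise. It is nonnegative and satisfies $|\phi_h'|\le1$ and

$$
|u|-\tfrac h2\le\phi_h(u)\le|u|,\qquad
0\le\phi_h(u+d)-\phi_h(u)-\phi_h'(u)d\le\frac{d^2}{2h}.\tag{1}
$$

## 3 Online Recalibration with Few Refits

A *recalibration map* is a measurable function $A(q,\omega)\in[0,1]$ of a baseline forecast $q$ and a random seed $\omega$. The horizon $T$ is known. Each round $t$ proceeds as follows.

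1. The recalibrator deploys a map $A_t$, using the whole past and private randomness.
2. Nature chooses $(q_t,y_t)$.
3. A fresh uniform seed $\omega_t$ is drawn, and the forecast is $p_t=A_t(q_t,\omega_t)$.
4. The triple $(q_t,p_t,y_t)$ becomes public. The recalibrator also sees $\omega_t$.

A *refit* is a round $t\ge2$ with $A_t\ne A_{t-1}$. Randomizing within a map is free, and so is watching the labels.

An *oblivious* adversary fixes all pairs $(q_t,y_t)$ in advance. An *adaptive* adversary chooses them from the public history, as in Hu, Tian, and Yang (2026). A *white-box* adversary also sees $A_1,\dots,A_t$. All three know the recalibrator's code.

**Definition 1.** A recalibrator is *$(\epsilon,R)$-accurate* against a class of adversaries if $\mathbb E\,\mathcal E_T\le\epsilon T$ and $\mathbb E\,\mathrm{Reg}_T\le R$ for every adversary in the class. We write $S^{\rm obl}$, $S^{\rm ad}$ and $S^{\rm wb}$ for the infimum, over such recalibrators, of the worst-case expected number of refits against the three classes.

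**Assumptions.** Throughout,

$$
0<\epsilon\le\epsilon_0,\qquad T\ge C_0\epsilon^{-5},\qquad 1\le R\le\epsilon^2T,
$$

where $\epsilon_0$ is a small and $C_0$ a large universal constant. Asymptotic notation hides only universal constants. Put $S_*=\epsilon^{-4/3}T^{1/3}$, and note that $S_*\le\epsilon^2T$ and $\epsilon^{-2}\sqrt{T/S_*}=S_*$.

**Where the rates come from.** The following heuristic guides the proofs. Regret $R$ forces us to use about $\sqrt{T/R}$ forecast values. An adversary can repeat one outcome between refits, and then each value needs about $\epsilon^{-2}$ refits to stay calibrated. However, repeated outcomes are predictable, so an unannounced refit can win back a constant amount of loss. With $S$ refits the effective regret budget is therefore $R+S$. Solving $S\approx\epsilon^{-2}\sqrt{T/(R+S)}$ gives the middle row of Table 1.

## 4 Algorithms for Recalibration with Few Refits

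### 4.1 Refitting on a Fixed Schedule

Algorithm 1 splits time into $B=\lceil T/m\rceil$ batches of $m$ rounds, the last possibly shorter. Consecutive batches are grouped into *stages*, whose boundaries may depend on the past. When a stage begins, it is given a resolution $n$ and a budget $U$. It sets $h=m\sqrt{U/n}$ and resets a counter $X(v)$ to zero for each $v\in\Gamma_n$.

> **Algorithm 1: Batched Recalibration**
>
> **Require:** batch length $m\le T$ and $\delta>0$. Set $\eta=\epsilon/(16m)$ and $Z_0=\delta$.
>
> For $b=1,\dots,B$:
>
> 1. Let $f(v)=\phi_h'(X(v))$ on $\Gamma_n$, interpolated linearly on $[0,1]$. Let $w=\eta Z_{b-1}$.
> 2. Let $x(q)$ be the least $x\in[0,1]$ with $\big(wf(x)+2(q-x)\big)(y-x)\le0$ for both $y\in\{0,1\}$.
> 3. For the whole batch, deploy the map that rounds $x(q)$ at resolution $n$. Write $x_t=x(q_t)$, and $\tilde p_t$ for its rounding.
> 4. Let $D_b(v)$ be the sum of $y_t-x_t$ over the rounds of the batch with $\tilde p_t=v$. Put $G_b=\sum_vf(v)D_b(v)$ and $V_b=m^{-2}\sum_vD_b(v)^2$.
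> 5. Add $D_b$ to $X$, and set $Z_b=Z_{b-1}(1+\eta G_b)$.

Step 2 has a solution because its first factor is continuous in $x$. If that factor is nonpositive at 0, then 0 is a solution. If it is nonnegative at 1, then 1 is a solution. Otherwise it has a root. Note also that $|G_b|$ is at most the length of batch $b$, and that $0\le V_b\le1$.

Let $n_t$ be the resolution at round $t$. Tildes denote quantities computed from the forecasts $\tilde p_t$.

**Lemma 1.** *Suppose that $\sum_bV_b\le U$ within every stage, and that each $\omega_t$ is independent of the past and of $(q_t,y_t)$. Then*

$$
\mathbb E\,\widetilde{\mathrm{Reg}}_T\le\delta+\mathbb E\sum_t\frac1{4n_t^2},\tag{2}
$$

$$
\mathbb E\,\tilde{\mathcal E}_T\le\frac{\epsilon T}{16}+\frac{16m}{\epsilon}\ln\Big(1+\frac{2T}\delta\Big)
+\mathbb E\Big[\sum_{\rm stages}2m\sqrt{nU}+\sum_t\frac1{n_t}\Big].\tag{3}
$$

*Proof.* We have $(y-x)^2-(y-q)^2\le2(q-x)(y-x)$. Over the seed, the mean of $f(\tilde p_t)$ is $f(x_t)$. Step 2 therefore gives

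$$
\mathbb E_{\omega_t}\big[(y_t-\tilde p_t)^2-(y_t-q_t)^2+wf(\tilde p_t)(y_t-x_t)\big]\le\frac1{4n_t^2}.
$$

Over batch $b$, the last term in the bracket sums to $Z_b-Z_{b-1}$. Hence

$$
\mathbb E\big[\widetilde{\mathrm{Reg}}_T+Z_B\big]\le\delta+\mathbb E\sum_t\frac1{4n_t^2}.
$$

Since $Z_B>0$, this proves (2). Since regret is at least $-T$, it also gives $\mathbb EZ_B\le\delta+2T$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the bound $\sum_bG_b^2\le mT$, and Jensen's inequality, we obtain

$$
\mathbb E\sum_bG_b\le\eta mT+\eta^{-1}\ln(1+2T/\delta).
$$

By (1), the counters at the end of a stage satisfy

$$
\sum_v|X(v)|\le\frac{(n+1)h}2+\frac{m^2U}{2h}+\sum_{b\in\text{stage}}G_b\le2m\sqrt{nU}+\sum_{b\in\text{stage}}G_b .
$$

Summing over stages and using $|x_t-\tilde p_t|\le1/n_t$ proves (3). ∎

**Lemma 2 (Fixed schedule).** $S^{\rm wb}=O(\epsilon^{-2}\sqrt{T/R})$.

*Proof.* Use one stage, with $U=B$, $\delta=R/2$, $n=\lceil8\sqrt{T/R}\rceil$ and $m=\lfloor c\epsilon^2\sqrt{TR}\rfloor\ge1$ for a small constant $c$. By (2), the regret is at most $R$.

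We have $mB\le2T$, $\ln(1+4T/R)\le2\sqrt{T/R}$ and $8/\epsilon\le n\le9\sqrt{T/R}$. So (3) is at most $\epsilon T\big(\frac1{16}+32c+2\sqrt{18c}+\frac18\big)\le\epsilon T$. There are fewer than $B$ refits. ∎

This proof needs only that $T\epsilon^4$ is large. Its bounds $\epsilon T$ and $R$ remain valid if play stops at a fixed time before $T$.

### 4.2 Hidden Probes

In (3), a fine resolution is expensive only when the $V_b$ are large. In that case the residuals $y_t-x_t$ are persistent within batches, and a moving average can predict them.

**Lemma 3 (Persistence yields profit).** *Let $z_1,\dots,z_N\in[-1,1]$ with $N\le m$. Put $d_1=0$ and $d_{i+1}=d_i+(z_i-d_i)/m$. Then*

$$
\sum_{i=1}^N\big[z_i^2-(z_i-d_i)^2\big]\ge\frac1{2m}\Big(\sum_{i=1}^Nz_i\Big)^2-\frac{4N}m .
$$

*Proof.* Expanding the update gives

$$
z_i^2-(z_i-d_i)^2=d_i^2+m(d_{i+1}^2-d_i^2)-(z_i-d_i)^2/m .
$$

Since $|d_i|\le1$, the sum is at least $H-4N/m$, where $H=\sum_{i\le N}d_i^2+md_{N+1}^2$. Also $\sum_iz_i=\sum_{i\le N}d_i+md_{N+1}$. By Cauchy–Schwarz, the square of this is at most $(N+m)H\le2mH$. ∎

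Following the moving average would take a refit at every round. We instead follow it on a few secret rounds, and spend the profit on a coarser resolution.

> **Algorithm 2: Recalibration with Hidden Probes**
>
> Run Algorithm 1 internally, with $\delta=1/2$ and $m=\lfloor c\,\epsilon^{4/3}T^{2/3}\rfloor$ for a small constant $c$.
>
> 1. Before batch $b$, let $Q_b=1+\sum_{a<b}V_a$. Let $K_b$ be the largest power of 4 not exceeding $Q_b$, and let $\theta_b=\sqrt{K_b/B}\le1$.
> 2. A stage is a maximal sequence of batches with the same $K_b$. It uses $U=4K_b$ and $n=\lceil2\sqrt{T/(\theta_bK_b)}\rceil$.
> 3. Keep a table $d(v)$, reset to zero before each batch. After round $t$, add $(y_t-x_t-d(\tilde p_t))/m$ to $d(\tilde p_t)$.
> 4. At each round, privately decide to *probe* with probability $\theta_b/m$. On a probe, deploy the map that outputs $x_t+d(\tilde p_t)$, clipped to $[0,1]$. Otherwise deploy the map that outputs $\tilde p_t$.

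**Lemma 4.** *Algorithm 2 is $(\epsilon,1)$-accurate against adaptive adversaries, and makes $O(S_*)$ refits in expectation.*

*Proof.* The expected number of probes is at most $B$, and each causes at most two refits. So the expected number of refits is at most $3B=O(S_*)$. In a stage with $K_b=K$, the $V_b$ sum to at most $3K+1\le U$, so Lemma 1 applies.

*Calibration.* Since $\theta_bK_b\le B\le T$, each stage has $nU\le12\,T^{1/2}(KB)^{1/4}$. The values of $K$ are distinct powers of 4 not exceeding $B$. Hence

$$
\sum_{\rm stages}2m\sqrt{nU}=O\big(m(TB)^{1/4}\big)=O\big(m^{3/4}T^{1/2}\big)=O(c^{3/4})\,\epsilon T .
$$

The logarithmic term in (3) is at most $16c\,\epsilon T\ln(1+4T)/(\epsilon^2T)^{1/3}$. This is $O(c)\,\epsilon T$, because $\epsilon^2T\ge T^{3/5}$. Fix $c$ so that these two terms total at most $\epsilon T/2$.

We also have $\sum_t1/n_t\le T/\sqrt m$, and probes add at most $2B\le4T/m$ in expectation. Taking $C_0$ large makes $m\epsilon^2$ as large as we wish. Thus $\mathbb E\,\mathcal E_T\le\epsilon T$.

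*Regret.* Given the past, the decision to probe is independent of $(q_t,y_t,\omega_t)$. This is where we use that the adversary cannot see $A_t$.

Write $z_t=y_t-x_t$. The mean of $(y_t-\tilde p_t)^2$ over the seed is at least $z_t^2$, while a probe loses at most $(z_t-d(\tilde p_t))^2$. Applying Lemma 3 to each value $v$ within each batch gives

$$
\mathbb E\,\mathrm{Reg}_T\le\mathbb E\,\widetilde{\mathrm{Reg}}_T-\mathbb E\sum_b\theta_b\Big(\frac{V_b}2-\frac4m\Big).
$$

Let $Q=Q_{B+1}$. Since $Q_{b+1}\le5K_b$,

$$
\sum_b\theta_bV_b\ge\int_1^Q\sqrt{\frac u{5B}}\,du\ge\frac{Q^{3/2}-1}{4\sqrt B}.
$$

Moreover $\sum_t1/(4n_t^2)\le Q^{3/2}/(16\sqrt B)$ and $\sum_b\theta_b\le\sqrt{BQ}$. Combining these bounds with (2),

$$
\mathbb E\,\mathrm{Reg}_T\le\frac58+\frac1{\sqrt B}\,\mathbb E\Big[\frac{4B}m\,Q^{1/2}-\frac{Q^{3/2}}{16}\Big]\le\frac58+\frac{32B}{m^{3/2}} .
$$

The second step uses $au-u^3/16\le4a^{3/2}$ for $a,u\ge0$. The last term is $O((\epsilon^5T)^{-2/3})$, which is below $3/8$ when $C_0$ is large. ∎

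### 4.3 Long Probes Against an Oblivious Adversary

An oblivious adversary cannot react to a probe, so one probe can last for many rounds. It then earns enough to replace the resolution $n$ by a smaller power of $n$.

**Lemma 5.** $S^{\rm obl}=O(\log\log(T/R)+\epsilon^{-9})$.

*Proof.* We first describe a *phase* with a large integer parameter $k$ satisfying $k^{10}\le T$. Put

$$
n=k^7,\qquad h=T/k^8,\qquad m=\lceil T/k^{10}\rceil .
$$

The default map rounds $q_t$ at resolution $n$. Let $\pi_t(v)$ be the probability that it outputs $v$, and let $X(v)$ be the sum of $\pi_t(v)(y_t-v)$ over the phase so far.

Divide the phase into windows of $m$ rounds. The phase is *completed* at the end of the first window after which $\|X\|_1\ge2T/k$. Otherwise it lasts until time $T$. The counters and the length of the phase depend only on the fixed data.

Choose an index uniformly from $\{1,\dots,k^{10}\}$; there are at most $k^{10}$ windows. If the phase reaches the window with this index, then throughout that window replace each output $v$ by $v+k^{-2}\phi_h'(X(v))$, clipped to $[0,1]$. Here $X$ is evaluated at the start of the window. A phase costs at most three refits.

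*Regret of a phase.* Suppose that a window of length $m'$ changes $X$ by $\Delta$. Probing it reduces the expected loss by at least

$$
2k^{-2}\sum_v\phi_h'(X(v))\Delta(v)-m'k^{-4}.
$$

Over all windows, $\sum\|\Delta\|_2^2/(2h)\le mT/(2h)\le T/k^2$. By (1), the displayed quantities therefore sum to at least $2k^{-2}\sum_v\phi_h(X(v))-3T/k^4$, where $X$ now denotes the final counters. If the phase is completed, then $\sum_v\phi_h(X(v))\ge2T/k-(n+1)h/2\ge T/k$.

Each window is probed with probability $k^{-10}$, and rounding costs at most $T/(4k^{14})$. So the expected regret of the phase is at most

$$
\frac{4T}{k^{14}}-\frac{2T}{k^{13}}\,\mathbb I\{\text{completed}\}.\tag{4}
$$

*Calibration of a phase.* The final counters satisfy $\|X\|_1\le2T/k+m$. The independent rounding errors add at most $\sum_v(\sum_t\pi_t(v))^{1/2}\le\sqrt{(n+1)T}$ in expectation, and the probe adds at most $2m$. The total is at most $4T/k$.

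*Combining phases.* Start from $k=\lceil(4T/R)^{1/14}\rceil$, which satisfies $k^{10}\le T$. If $k<16/\epsilon$, then Lemma 2 already gives the result.

Otherwise run phases, replacing $k$ by $k'=\lceil k^{14/15}\rceil$ after each completion. Since $\epsilon_0$ is small, we have $k'\le k/2$ and $4T/k'^{14}\le2T/k^{13}$. Once $k<16/\epsilon$, finish with Lemma 2, using calibration error $\epsilon/2$ and regret budget $4T/k^{14}\in[1,\epsilon^2T/4]$. This last part uses $O(\epsilon^{-9})$ refits.

By (4), every completed phase pays for its successor, so the total expected regret is at most $R$. The calibration errors of the phases are bounded by a geometric series with sum at most $\epsilon T/2$. There are $O(\log\log(T/R))$ phases. ∎

## 5 Limits of Recalibration with Few Refits

### 5.1 Adaptive and White-Box Adversaries

Our adversary repeats one pair $(q,y)$ for many rounds, which builds up error in a single bin. The recalibrator may exploit the repetition, either to reduce its regret or to cancel earlier errors. The adversary tracks both effects with one score, and abandons the repetition when this score becomes too negative.

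**Notation.** Put $\beta=R/T$ and $\mu=\beta/\epsilon$. Then $\mu\epsilon T=R$ and $\mu^2\le\beta$. Let $n$ be the largest multiple of 4 not exceeding $1/(400\sqrt\beta)$, and set

$$
h=\frac{16000\,\epsilon T}n,\qquad m=\Big\lceil\frac{10^9\epsilon^2T}n\Big\rceil,\qquad B=\Big\lfloor\frac Tm\Big\rfloor,\qquad L=\beta m .
$$

Since $\epsilon$ is small and $\epsilon^2T/n\ge\epsilon^2\sqrt{TR}\ge1$, we have

$$
m\le h/2,\qquad R/2\le LB\le R,\qquad B=\Theta\big(\epsilon^{-2}\sqrt{T/R}\big),\qquad L\ge(R/S_*)^{3/2}.
$$

Partition $[0,1]$ into intervals $I_1,\dots,I_n$ of equal length. Call the $n/2$ intervals inside $[1/4,3/4]$ *central*. Let $X_j$ be the running sum of $y_t-p_t$ over rounds with $p_t\in I_j$, and let $\Phi=\sum_j\phi_h(X_j)$. By (1), $0\le\Phi_T\le\mathcal E_T$.

**The adversary.** It plays at most $B$ *runs*. Before each run it looks for a central interval with $|X_j|\le h/2$. If there is none, or if it has played $B$ runs, it *retires* and plays $q_t=y_t=0$ from then on.

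Otherwise it takes $q$ to be the midpoint of that interval, chooses $y$, and repeats $(q,y)$ for at most $m$ rounds. Let $f(p)=\phi_h'(X_i)$ for $p\in I_i$, evaluated at the start of the run. The *score* of a forecast $p$ is

$$
s(y,p)=(y-p)^2-(y-q)^2+\mu f(p)(y-p).
$$

Let $A$ be the map deployed in the first round of the run. Let $\hat p=A(q,\omega)$ for a random seed $\omega$, and let $D=\mathbb E(\hat p-q)^2$. We have

$$
q\,s(1,p)+(1-q)\,s(0,p)=(p-q)^2+\mu f(p)(q-p)\ge\frac{(p-q)^2-\beta}2 .
$$

So there is an outcome $y^*$ with

$$
\mathbb E\,s(y^*,\hat p)\ge(D-\beta)/2.\tag{5}
$$

The two adversaries differ in how they choose $y$ and when they end a run early.

- The *white-box* adversary takes $y=y^*$. It ends the run as soon as it sees a new map, before playing against that map.
- The *adaptive* adversary chooses $y$ by a fair coin. It ends the run as soon as the total score of the run falls below $-65L$.

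Call a run *disturbed* if it is cut short by a refit (white-box case) or contains a refit after its first round (adaptive case). There are at most as many disturbed runs as refits.

**Lemma 6 (Progress in one run).** *Let $W$ be the increase of $\mathrm{Reg}+\mu\Phi$ during a run. In the adaptive case, assume that $R\ge S_*$. Conditionally on the past and on $A$,*

$$
\mathbb EW\ge33L-250L\cdot\Pr(\text{the run is disturbed}).
$$

*Proof.* Write $W=W_1+W_2$, where $W_1$ is the total score of the run. By (1), every interval contributes a nonnegative amount to $W_2$. The counter of the chosen interval stays in $[-h,h]$, where $\phi_h$ is quadratic. If it changes by $\Delta$, then $W_2\ge\mu\Delta^2/(2h)$.

Each forecast in the chosen interval moves its counter by at least $1/4$, always in the same direction. So if at least $m/2$ forecasts of the run lie in this interval, then

$$
W_2\ge\frac{\mu m^2}{128h}=L\cdot\frac{mn}{2048000\,\epsilon^2T}\ge250L.\tag{6}
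$$

Let $\hat p_1,\dots,\hat p_m$ be the outputs of $A$ on $q$ and the next $m$ seeds. They are i.i.d., and they equal the actual forecasts of the run until a refit occurs.

If $D<1000\beta$, then each $\hat p_i$ misses the chosen interval with probability at most $4n^2D\le1/40$. By Markov's inequality, at least half of them then hit it, with probability at least $0.95$.

*White-box case.* Let $N$ be the length of the run and $r=\Pr(N<m)$. The event $N\ge i$ is decided before the $i$-th seed is drawn. By (5),

$$
\mathbb EW_1\ge\mathbb E[N]\,(D-\beta)/2\ge(1-r)mD/2-L/2 .
$$

If $D\ge1000\beta$, this gives $\mathbb EW\ge500(1-r)L-L/2$. Otherwise (6) gives $\mathbb EW\ge250(0.95-r)L-L/2$. Either bound implies the claim.

*Adaptive case.* Here $L\ge1$. Since $|s|\le2$, the stopping rule guarantees that $W_1\ge-67L$, whatever the recalibrator does.

With probability $1/2$ the coin gives $y=y^*$. Condition on this, and write $s_i=s(y^*,\hat p_i)$. From $|s(y,p)|\le2|p-q|+\mu$ we get $\mathbb Es_i^2\le8D+2\beta$. Using (5) and $e^u\le1+u+u^2$ for $|u|\le1$,

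$$
\mathbb Ee^{-s_i/32}\le1-\frac{D-\beta}{64}+\frac{8D+2\beta}{1024}\le\exp\Big(-\frac{D/4-\beta}{32}\Big).
$$

Thus $\exp\big(-\frac1{32}\sum_{i\le k}(s_i-D/4+\beta)\big)$ is a nonnegative supermartingale in $k$. By the maximal inequality, with probability at least $1-e^{-2L}>0.86$,

$$
\sum_{i\le k}s_i\ge kD/4-65L\qquad\text{for all }k\le m.\tag{7}
$$

Let $\mathcal G$ be the event that $y=y^*$, that (7) holds, and, when $D<1000\beta$, that at least half of the $\hat p_i$ hit the chosen interval. Then $\Pr(\mathcal G)\ge(0.86-0.05)/2>0.4$.

On $\mathcal G$, an undisturbed run lasts all $m$ rounds and has $W\ge250L-67L$. This follows from (7) if $D\ge1000\beta$, and from (6) otherwise. In all cases, therefore,

$$
W\ge-67L+250L\big(\mathbb I_{\mathcal G}-\mathbb I\{\text{disturbed}\}\big).
$$

Taking expectations proves the claim. ∎

**Lemma 7.** $S^{\rm wb}=\Omega(\epsilon^{-2}\sqrt{T/R})$ *and* $S^{\rm ad}=\Omega(\min\{\epsilon^{-2}\sqrt{T/R},\,S_*\})$.

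*Proof.* In the adaptive case we may assume $R\ge S_*$, since raising $R$ to $S_*$ only weakens the requirement. Suppose that an $(\epsilon,R)$-accurate recalibrator makes $S$ refits in expectation. Let $\tau$ be the time of retirement and $J$ the number of runs.

After retirement, each round changes $\mathrm{Reg}+2\mu\Phi$ by at least $p_t^2-2\mu p_t\ge-\beta$. Hence

$$
\mathbb E[\mathrm{Reg}_\tau+2\mu\Phi_\tau]\le R+2\mu\epsilon T+\beta T=4R\le8LB .
$$

On the other hand, summing Lemma 6 over the runs gives

$$
\mathbb E[\mathrm{Reg}_\tau+\mu\Phi_\tau]\ge33L\,\mathbb EJ-250LS .
$$

If $J<B$, then every central counter exceeds $h/2$ in absolute value at time $\tau$, so $\mu\Phi_\tau\ge\mu nh/16=1000R$. Thus $\mu\Phi_\tau\ge33L(B-J)$ in all cases. Adding this to the last display yields $8LB\ge33LB-250LS$, that is, $S\ge B/10$. ∎

### 5.2 Oblivious Adversaries

An oblivious adversary cannot end a run when it is being exploited. It instead starts with short runs and lengthens them in stages. Short runs offer little profit, so they force the map to stay very close to the baseline. Such a map is miscalibrated on the longer runs of the next stage.

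**Lemma 8.** $S^{\rm obl}=\Omega(\log\log(T/R))$.

*Proof.* For an integer $J$, put $N_j=J^{2\cdot5^{J-j}}$ for $1\le j\le J$. Then $N_{j-1}=N_j^5$ and $N_J=J^2$. Take the largest $J$ with $JN_1\le T/R$. We have $J=\Theta(\log\log(T/R))$, and $J$ exceeds any given constant when $\epsilon_0$ is small enough. Suppose that an $(\epsilon,R)$-accurate recalibrator makes at most $J/4$ refits in expectation.

*The data.* There are $J$ stages, each of length $N_1\lfloor T/(JN_1)\rfloor\in[T/(2J),T/J]$. Stage $j$ consists of $N_j$ equal blocks. Independently for each block, draw $q$ uniformly from $[1/4,3/4]$ and $y\sim\mathrm{Ber}(q)$, and repeat $(q,y)$ throughout the block. Any rounds left over at the end have $q_t=y_t=0$.

For $t$ in block $b$, let $\hat p_t=A_b(q_t,\omega_t)$, where $A_b$ is the map deployed in the first round of the block. On leftover rounds let $\hat p_t=p_t$. The forecasts $\hat p_t$ and $p_t$ differ only in blocks containing a refit. In stages $1,\dots,j$, they therefore differ on at most $T/(4N_j)$ rounds in expectation.

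*The maps stay close to the baseline.* The expected regret on every prefix is at most $R$. Indeed, Nature could continue with $q_t=y_t=0$, after which regret cannot decrease. Given $q_t$ and $\hat p_t$, the outcome $y_t$ has mean $q_t$. Hence

$$
\sum_{t\in\text{stages }1,\dots,j}\mathbb E(\hat p_t-q_t)^2\le R+\frac T{4N_j}\le\frac{2T}{N_j}.\tag{8}
$$

For $j=J$, the same argument lets us extend the sum to all $T$ rounds.

Let $\nu(A)=\mathbb E_{q,\omega}(A(q,\omega)-q)^2$, with $q$ uniform on $[1/4,3/4]$. Let $\bar\nu_j$ be the average of $\nu(A_b)$ over the blocks of stage $j$. Since $A_b$ is independent of the data of block $b$, (8) gives $\mathbb E\bar\nu_j\le4J/N_j$.

*Many stages use an old map.* Call stage $j\ge2$ *stale* if one map is used throughout stages $j-1$ and $j$, and let $\sigma_j$ be the probability of this event. A refit prevents at most two stages from being stale. So $\sum_j\sigma_j\ge J-1-J/2\ge J/4$.

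Say that a block of stage $j$ with baseline forecast $q$ *covers* the points within distance $N_j^{-2}$ of $q$. For $t$ in a block $b$ of stage $j\ge2$,

$$
\Pr(b\text{ does not cover }\hat p_t)\le\mathbb E\min\{1,N_j^4\nu(A_b)\}\le1-\sigma_j+N_j^4\,\mathbb E\bar\nu_{j-1}\le1-\sigma_j+\frac4J .
$$

The middle step holds because $\nu(A_b)=\bar\nu_{j-1}$ when stage $j$ is stale.

The data of later blocks are independent of $\hat p_t$. So the probability that one of them covers $\hat p_t$ is at most $\sum_i4/N_i\le8/J^2$. Thus $b$ is the *last* block covering $\hat p_t$ with probability at least $\sigma_j-O(1/J)$.

*A test that detects the error.* Let $F(p)=y-q$, where $(q,y)$ belongs to the last block covering $p$. Let $F(p)=0$ if no block covers $p$. Since $|F|\le1$, the calibration error of the forecasts $\hat p_t$ is at least

$$
\sum_tF(\hat p_t)(y_t-q_t)-\sum_t|\hat p_t-q_t| .
$$

Leftover rounds contribute zero to the first sum. For $t$ in block $b$, condition on $\hat p_t$, on all baseline forecasts, and on the outcomes of all other blocks. Then $y_t$ is still $\mathrm{Ber}(q_t)$. The term $F(\hat p_t)(y_t-q_t)$ has conditional mean $q_t(1-q_t)\ge3/16$ if $b$ is the last block covering $\hat p_t$, and mean zero otherwise.

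By (8) and Cauchy–Schwarz, the second sum has mean at most $\sqrt2\,T/J$. Passing from $\hat p_t$ back to $p_t$ costs at most $T/(2J^2)$ in expectation. Therefore

$$
\mathbb E\,\mathcal E_T\ge\frac3{16}\cdot\frac T{2J}\cdot\frac J4-O\Big(\frac TJ\Big)=\Big(\frac3{128}-O\Big(\frac1J\Big)\Big)T>\epsilon T,
$$

a contradiction. ∎

### 5.3 The Optimal Number of Refits

Together, the lemmas give our main result.

**Theorem 1.** *There are universal constants $\epsilon_0,C_0>0$ such that, for $0<\epsilon\le\epsilon_0$, $T\ge C_0\epsilon^{-5}$ and $1\le R\le\epsilon^2T$,*

$$
S^{\rm wb}=\Theta\big(\epsilon^{-2}\sqrt{T/R}\big),\qquad
S^{\rm ad}=\Theta\big(\min\{\epsilon^{-2}\sqrt{T/R},\ \epsilon^{-4/3}T^{1/3}\}\big),
$$

$$
\Omega\big(\log\log(T/R)\big)\le S^{\rm obl}\le O\big(\log\log(T/R)+\epsilon^{-9}\big).
$$

*Proof.* The upper bounds are Lemmas 2, 4 and 5, together with $S^{\rm ad}\le S^{\rm wb}$. The lower bounds are Lemmas 7 and 8. ∎

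Solving the adaptive bound for $R$ exposes the jump.

**Corollary 1.** *There are universal constants $c,C>0$ with the following property. Consider recalibrators that have calibration error at most $\epsilon$ and make at most $S$ expected refits against adaptive adversaries. Their optimal regret is $\Theta(T/(\epsilon^4S^2))$ for $C\epsilon^{-3}\le S\le cS_*$, which is $\Omega(S_*)$ throughout this range. For $S\ge CS_*$, it is at most 1.*

## 6 Previous Work

Adversarial calibration originates with Foster and Vohra (1998). Its rate has been studied by Qiao and Valiant (2021), Dagan et al. (2025) and Noarov (2026). Kuleshov and Ermon (2017) added the requirement of matching a baseline. The related goal of calibeating is studied by Foster and Hart (2023) and Chen et al. (2026).

The closest result to ours is due to Hu, Tian, and Yang (2026). They show that $\Theta(\epsilon^{-3})$ *rounds* are necessary and sufficient when $R=\epsilon^2T$. Their hard instance, based on Collina et al. (2026), draws independent outcomes from a truthful baseline. At long horizons a single rounding map solves that instance, so it gives no bound on refits. We borrow from it the principle that low regret keeps forecasts near a truthful baseline. Theorem 1 shows that $\Omega(\epsilon^{-3})$ *refits* remain necessary at their accuracy however long the horizon is, and it gives the optimal count for every smaller regret down to 1. Retiring once the error is large follows Qiao and Valiant (2021).

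Algorithm 1 is a batched combination of known ideas. Rounding a fixed point goes back to Kakade and Foster (2008), and the one-step guarantee with regret $O(1/n^2)$ is that of Okoroafor, Kleinberg, and Sun (2024). The update of $Z_b$ is a Prod update that protects a default strategy (Even-Dar et al. 2008; Sani, Neu, and Lazaric 2014). Such asymmetric weighting is also used by Hu, Tian, and Yang (2026) and Chen et al. (2026). The moving average in Lemma 3 is the tracking forecast of Mannor, Shamma, and Arslan (2007), and turning bin-wise bias into lower loss is the idea behind calibeating. Our additions are the hidden probes that pay for a coarser resolution, and the adversaries of Section 5.

Limited switching is well studied for ordinary regret (Altschuler and Talwar 2018; Sherman and Koren 2021). Chen et al. (2020) show that mini-batching is optimal in online convex optimization when the adversary sees the current action, which parallels our white-box bound. Doubly logarithmic schedules appear for stochastic losses in Cesa-Bianchi, Dekel, and Shamir (2013). These works do not impose calibration.

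## 7 Discussion and Conclusion

**Monitoring and secrecy.** Against a white-box adversary, a fixed schedule is optimal, so choosing refit times from the data saves only a constant factor. Keeping the map secret from an adaptive adversary also saves only a constant factor when $R\ge S_*$. For smaller $R$, secrecy saves a factor of order $\sqrt{S_*/R}$.

**Squared calibration error.** Kuleshov and Ermon evaluate both calibration and accuracy with squared errors in their experiments. By Jensen's inequality, an expected squared calibration error of $\gamma$ implies an expected $\ell_1$ error of at most $\sqrt\gamma$. So a common tolerance $\gamma$ on squared calibration error and average regret requires $\Omega(\gamma^{-3/2})$ refits against an adaptive adversary, at every sufficiently long horizon.

**Scope.** Our results concern binary outcomes, the squared loss, a known horizon, and guarantees in expectation. Lemma 5 relies on expectation in particular, since each phase has a single random probe. We have not determined the optimal dependence on $\epsilon$ for oblivious adversaries. Theorem 1 also leaves open the ranges $R>\epsilon^2T$ and $T<C_0\epsilon^{-5}$.

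**Conclusion.** Adversarial recalibration does not need a refit after every label, but no fixed number of refits gives vanishing average regret. At constant total regret, the required number grows as $\log\log T$, $T^{1/3}$ or $\sqrt T$, according to what the adversary sees.
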